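# Which Regressions Identify a Censored or Truncated Regression Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewbel and Linton (2002) recover a latent regression function, up to location, from the regressions of a censored outcome and of its censoring indicator. We ask what happens when the first regression is available only for a known smooth increasing transformation $\phi$ of the outcome, such as $\log(1+y)$. The error is independent of the regressors and has an unknown continuous distribution with interval support. The latent regression ranges over an interval.

If the censoring probability is bounded away from one then, under regularity conditions, only linear and exponential $\phi$ give identification. If it approaches one, every concave $\phi$ and every power up to three gives identification whenever the regression exists. Higher powers do so for log-concave errors, but each integer power from twelve on fails for some Pareto error. For a class of concave $\phi$ and log-concave errors, a recursive estimator loses at most a logarithmic factor relative to its first stage. We also determine which nondegenerate pairs of regressions identify a bounded regression function under truncation.

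## 1 Introduction

Let $Y^*=m(X)-e$, where $e$ is independent of $X$, and both $m$ and the distribution function $F$ of $e$ are unknown. Suppose we observe $X$, the indicator $I(Y^*>0)$, and

$$Y=\phi[\max(0,Y^*)]+\nu,\qquad E(\nu\mid X)=0,$$

where $\phi$ is a known increasing function. Put $r(x)=E(Y\mid X=x)$ and $s(x)=\Pr(Y^*>0\mid X=x)$. For $\phi(y)=y$, Lewbel and Linton (2002) show that $s=q(r)$ for some function $q$, and that $m$ is an integral of $1/q$. They treat truncated data in a similar way, using the regressions of the outcome and of its square.

Their censored regression formula uses only $r$ and $s$. It therefore survives any mean zero measurement error $\nu$, and it applies when only cell means and participation rates are reported. Stapleton and Young (1984) exploit the same robustness of moment methods under normality. But the mean has to be taken on the scale on which $e$ is additive. Outcomes with zeros are often averaged after applying $\log(1+y)$ or $\operatorname{arcsinh}y$ (Chen and Roth, 2024). This paper asks which transformations leave $m$ identified.

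The answer depends on the most heavily censored part of the population. If $\inf s>0$, we prove a converse to Lewbel and Linton's result: for errors with a positive continuous density, and subject to a smoothness condition, only linear and exponential transformations work. Observations with almost no censoring do not change this conclusion.

If $\inf s=0$, every concave transformation works, with no restriction on the tail of $F$ beyond the existence of $r$. When $-\phi''/\phi'$ is nonnegative and bounded, one inequality connects the two cases. The factor that converts derivatives of $r$ into derivatives of $m$ is determined to within

$$(\text{oscillation of }\phi''/\phi')\times\inf_x r(x).$$

Convex transformations are more delicate. With $\inf s=0$, the third moment always suffices, but the twelfth need not.

Later work on nonparametric censored and truncated regression includes Chen, Dahl and Khan (2005), who use conditional quantiles, and Chen (2010), who uses the conditional distribution. Neither is available once $\nu$ is present. Mammen, Rothe and Schienle (2012) analyze the original estimator. Altonji, Ichimura and Otsu (2012) identify average derivatives of the outcome in nonseparable models. For nonlinear $\phi$ these differ from the derivatives of $m$ by an unknown function. We know of no earlier characterization of the transformations that identify $m$.

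Mathematically, the case $\inf s=0$ concerns uniqueness up to translation for the convolution equation $F=q(\phi'*F)$. When $e$ is bounded below this is a familiar problem for Volterra equations; see Bushell and Okrasiński (1989). Otherwise it is a travelling wave problem. The uniqueness theorems of Diekmann and Kaper (1978) and Aguerrea, Gomez and Trofimchuk (2012) require a finite derivative $q'(0)$, which already excludes normal errors. Theorems 2 and 3(a) below need no differentiability or growth condition on $q$. The counterexample for high powers uses a nonuniqueness phenomenon for differential equations discovered by Kozlov (1999).

## 2 The Censored Regression Function

We maintain the following condition until Section 3.

**ASSUMPTION A1.** The function $\phi$ is continuous on $[0,\infty)$, with $\phi(0)=0$, and has a continuous derivative $k=\phi'>0$ on $(0,\infty)$. The error $e$ is independent of $X$. Its distribution function $F$ is continuous, and strictly increasing on $\{0<F<1\}$. The function $g(t)=E\phi[(t-e)^+]$ is finite for all $t$. On the set $\Omega$ of regressor values at which $s(x)>0$, the values of $m$ fill an interval of positive length.

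Write $(k*h)(t)=\int_0^\infty k(y)h(t-y)\,dy$. By Tonelli's theorem, $g=k*F$. The function $g$ is continuous, tends to zero at $-\infty$, vanishes where $F$ does, and is strictly increasing elsewhere. Hence $q=F\circ g^{-1}$, with $q(0)=0$, is nondecreasing, and

$$r(x)=g[m(x)],\qquad s(x)=F[m(x)]=q[r(x)],\qquad F=q(k*F).\tag{1}$$

The data determine $q$ on the interval $r(\Omega)$. Let $\underline r=\inf_\Omega r$, and note that $\underline r=0$ exactly when $\inf_\Omega s=0$.

Call two structures $(m,F)$ and $(\tilde m,\tilde F)$ satisfying A1 *equivalent* if they give the same $r$ and $s$. This is observational equivalence. Indeed, given the second structure, we can draw $Y$ from its observed distribution conditional on $X$ and the indicator, and the implied $\nu$ has mean zero given $X$. We say that $m$ is *identified* if $\tilde m-m$ is constant on $\Omega$ for every equivalent structure.

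Where $g$ has a positive continuous derivative, put $\sigma=g'\circ g^{-1}$. Then

$$m(x)-m(x_0)=\int_{r(x_0)}^{r(x)}\frac{d\rho}{\sigma(\rho)},\qquad \frac{\partial m(x)}{\partial x_j}=\frac{\partial r(x)/\partial x_j}{\sigma[r(x)]},\tag{2}$$

the second formula holding when $m$ is differentiable. Lewbel and Linton's case is $\sigma=q$.

**Theorem 1.** *Let Assumption A1 hold.*

*(a) Suppose $k=\alpha+\lambda\phi$ for constants $\alpha,\lambda$, so that $\phi(y)$ is $\alpha y$ or $\alpha[\exp(\lambda y)-1]/\lambda$. Then $m$ is identified by (2), with $\sigma(\rho)=\alpha q(\rho)+\lambda\rho$.*

*(b) Let $\phi$ be any other function. Suppose $\underline r>0$, $F$ has a positive continuous density $f$ on $\mathbb R$, and $g$ is continuously differentiable. Then $m$ is not identified, even among structures with these properties.*

The smoothness of $g$ in (b) is automatic when $\phi$ is concave or convex. The functions in (a) are those with constant absolute risk aversion, which Pratt (1964) characterizes by a related translation property.

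PROOF. In (a), Tonelli's theorem gives $g'=\alpha F+\lambda g$ for every structure, and this is positive where $F>0$.

For (b), we change $F$ below the range of $m$ and then solve (1) forward. Let $a=\inf_\Omega m$, which is finite. Since $g(t)-\int_0^1k(y)F(t-y)\,dy$ is nondecreasing,

$$g'(t)\ge\int_0^1k(y)f(t-y)\,dy>0.\tag{3}$$

So $q$ has a positive continuous derivative on $(0,\phi(\infty))$.

For a continuous function $\eta$ on $(-\infty,a]$ with compact support, write

$$\langle\psi,\eta\rangle=\int_{-\infty}^a\psi(a-v)\eta(v)\,dv.$$

The functions $1,\phi,k$ are linearly independent, and evaluation at $a$ is not integration against a locally integrable function. We can therefore choose $\eta$ with

$$\langle1,\eta\rangle=\langle\phi,\eta\rangle=0,\qquad\langle k,\eta\rangle=1,\qquad\eta(a)=q'[g(a)].$$

Take $\varepsilon\neq0$ so small that $f+\varepsilon\eta>0$, and let $\tilde F$ have this density on $(-\infty,a]$.

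Fix $T>a$. For all extensions of $\tilde F$ with values in $[0,1]$, the values of $\tilde g=k*\tilde F$ on $[a,T]$ lie in a single compact subinterval of $(0,\phi(\infty))$. Enlarge it to contain $g([a,T])$. Let $Q$ be a compactly supported $C^1$ function, with values in $[0,1]$, that equals $q$ on this interval. Lemma 2 in the Appendix gives a $C^1$ extension with $\tilde F=Q(\tilde g)$ on $[a,T]$, and hence with $\tilde F=q(\tilde g)$. By uniqueness, these extensions agree for different $T$.

The derivative $\tilde f=q'(\tilde g)\tilde g'$ stays positive, because (3) would apply to $\tilde g$ at its first zero. Let $p=\tilde F(\infty)$, so that $\tilde g(\infty)=p\phi(\infty)$. If $p<1$, then $p=F(t_*)$ for a finite $t_*$, and $\tilde g(\infty)=g(t_*)<p\phi(\infty)$. This contradiction shows that $\tilde F$ is a distribution function.

Set $\tilde m=\tilde g^{-1}(r)$. Since $\tilde g(a)=g(a)$, we have $\tilde m\ge a$, so $(\tilde m,\tilde F)$ is equivalent to $(m,F)$. If $\tilde m-m$ were constant, letting $m\downarrow a$ would show that the constant is zero. Then $\tilde g=g$ on a right neighborhood of $a$, contrary to $\tilde g'(a)=g'(a)+\varepsilon$. ∎

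The failure in (b) comes from the part of $F$ below the range of $m$. One might expect any discrepancy there to grow as (1) is solved forward. The next lemma shows that, suitably measured, it cannot grow when $\phi$ is concave. It is a one-sided relative of the $L^1$ contraction property of monotone conservative schemes (Jennings, 1974; Crandall and Tartar, 1980).

**Lemma 1.** *Let $\phi$ be concave. Let $F,\tilde F$ be bounded, nonnegative and nondecreasing, with $g=k*F$ and $\tilde g=k*\tilde F$ finite and tending to zero at $-\infty$. Suppose $g(0)=\tilde g(0)=\rho>\rho_0>0$. Suppose also that $F=q(g)$ where $\rho_0<g\le\rho$, and $\tilde F=\tilde q(\tilde g)$ where $\rho_0<\tilde g\le\rho$, with $q,\tilde q$ nondecreasing. Then $\Delta=F-\tilde F$ satisfies*

$$(k*\Delta^+)(0)=(k*\Delta^-)(0)\le\rho_0+k(0+)\int_{\{t<0:\,g(t)>\rho_0\}}|q-\tilde q|[g(t)]\,dt,\tag{4}$$

*where $\infty\cdot0=0$.*

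PROOF. Put $P=k*\Delta^+$ and $N=k*\Delta^-$, so that $P-N=g-\tilde g$. We first show that $P$ and $N$ are locally absolutely continuous, with

$$P'\le k(0+)\Delta^+,\qquad N'\le k(0+)\Delta^-\qquad\text{a.e.}\tag{5}$$

For $h>0$,

$$P(t+h)-P(t)=\int_t^{t+h}k(t+h-v)\Delta^+(v)\,dv+\int_{-\infty}^t[k(t+h-v)-k(t-v)]\Delta^+(v)\,dv.$$

Suppose $k$ is bounded. The first term lies between $0$ and $k(0+)\int_t^{t+h}\Delta^+$. Because $k$ is nonincreasing, the second lies between $-k(0+)h\sup|\Delta|$ and $0$. This proves the claim for $P$.

If $k$ is unbounded, write $k=\min(k,M)+k_M$. As $M\to\infty$, $\|k_M\|_1\to0$. The function $k_M*\Delta^+$ is absolutely continuous, and the $L^1$ norm of its derivative is at most $\|k_M\|_1$ times the total variation of $\Delta^+$. Hence $P'\le0$ a.e. on $\{\Delta^+=0\}$, which is (5) in this case. The argument for $N$ is the same.

Now let $B=\min(P,N)$, and let $a<0$ be the last point at which $\min(g,\tilde g)=\rho_0$. Since $\Delta^+\le F$ and $\Delta^-\le\tilde F$, we have $B(a)\le\rho_0$. On $(a,0)$, both $g$ and $\tilde g$ lie in $(\rho_0,\rho]$.

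Where $P\le N$ we have $g\le\tilde g$, so $\Delta^+\le|q-\tilde q|(g)$; also $B'=P'$ a.e. on this set. Where $P>N$ we have $\Delta^-\le|q-\tilde q|(g)$ and $B'=N'$ a.e. Thus (5) gives $B'\le k(0+)|q-\tilde q|(g)$ a.e. on $(a,0)$. Integrate, and use $P(0)=N(0)$. ∎

**Theorem 2.** *Let Assumption A1 hold with $\phi$ concave.*

*(a) If $\underline r=0$, then $m$ is identified.*

*(b) Suppose $\phi$ is twice continuously differentiable on $(0,\infty)$, and $A=-\phi''/\phi'$ satisfies $0\le A_0\le A\le A_1<\infty$. Then any two equivalent structures satisfy*

$$|\sigma(\rho)-\tilde\sigma(\rho)|\le(A_1-A_0)\,\underline r\qquad\text{for all }\rho\in r(\Omega).\tag{6}$$

PROOF. Fix $x\in\Omega$, put $\rho=r(x)$, and translate each structure so that $m(x)=\tilde m(x)=0$. We have $q=\tilde q$ on $(\underline r,\rho]$. Letting $\rho_0\downarrow\underline r$ in Lemma 1 gives

$$B_0:=(k*\Delta^+)(0)=(k*\Delta^-)(0)\le\underline r.$$

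If $\rho=\underline r$, this follows directly from $\Delta^+\le F$.

In (a), it follows that $F=\tilde F$, and so $g=\tilde g$, on $(-\infty,0]$. Therefore $m(x')=\tilde m(x')$ for every $x'\in\Omega$ with $r(x')\le r(x)$. Since $x$ was arbitrary, $m$ is identified.

In (b), $k(0+)$ is finite and $k(y)=k(0+)-\int_0^yAk$. Hence

$$g'=k(0+)F-(Ak)*F,\tag{7}$$

and likewise for $\tilde g$. Now $\Delta(0)=0$, while both $[(Ak)*\Delta^+](0)$ and $[(Ak)*\Delta^-](0)$ lie in $[A_0B_0,A_1B_0]$. Subtracting gives (6). ∎

The constant $A_1-A_0$ is $1$ for $\log(1+y)$ and $1/2$ for $\operatorname{arcsinh}y$. The right side of (6) is observable, and does not grow with the range of $m$.

Theorems 1 and 2 together give an exact criterion. *For concave $\phi$ and an error with a positive continuous density on $\mathbb R$, $m$ is identified if and only if $\phi$ is linear or exponential, or $\inf_\Omega s=0$.*

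### 2.1 Convex Transformations

Lemma 1 uses the fact that $k$ is nonincreasing. For convex $\phi$ we give two other arguments. The first restricts the growth and shape of $\phi$, and the second restricts the tail of $F$.

**Theorem 3.** *Let Assumption A1 hold with $\phi$ convex and $\underline r=0$. Then $m$ is identified under either of the following conditions.*

*(a) The kernel $k(y)+k(z)-k(|y-z|)$ is positive semidefinite on $[0,\infty)$, where $k(0)=k(0+)$.*

*(b) There is a constant $C_0$ with $k(2y)\le C_0k(y)$ for all $y>0$, and $\log F$ is concave on $\{0<F\le p_0\}$ for some $p_0\in(0,1)$. Competing structures need not be log-concave.*

For $\phi(y)=y^\kappa$, condition (a) holds when $1\le\kappa\le3$. This is Schoenberg's (1938) result that $y^\gamma+z^\gamma-|y-z|^\gamma$ is positive semidefinite for $0<\gamma\le2$; the case $\kappa=1$ is trivial. Together with Theorem 2, this covers all powers $0<\kappa\le3$. Condition (b) covers every higher power for normal or logistic errors.

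PROOF. (a) Align two equivalent structures as in the proof of Theorem 2. On $(-\infty,0]$ we have $\Delta=q(g)-q(\tilde g)$ and $k*\Delta=g-\tilde g$. Since $q$ is nondecreasing, $\Delta\cdot(k*\Delta)\ge0$, with strict inequality wherever $\Delta\ne0$. On the other hand, integrating over negative arguments,

$$\int\Delta\cdot(k*\Delta)=\tfrac12\iint\Delta(t)\Delta(v)k(|t-v|)\,dt\,dv\le\Big(\int\Delta\Big)\int k(|t|)\Delta(t)\,dt=0.$$

The inequality is positive semidefiniteness, and the last integral equals $g(0)-\tilde g(0)$. All integrals converge absolutely, because $k$ is nondecreasing and $k(|t-v|)\le k(|t|)+k(|v|)$. So $\Delta=0$ on $(-\infty,0]$, and we conclude as before.

(b) Let $H,\tilde H$ be the two quantile functions, and put $u=\tilde H-H$. For $0<p<\sup s$, equivalence gives

$$\int_0^p\phi[H(p)-H(v)]\,dv=\int_0^p\phi[\tilde H(p)-\tilde H(v)]\,dv.\tag{8}$$

Let $S(p,v)$ be the sum of the two arguments of $\phi$, and let $w(p,v)$ be the average of $k$ between them. Then $\tfrac12k(S/2)\le w\le k(S)$, so $w$ is comparable to $k(S)$. Equation (8) becomes

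$$\int_0^pw(p,v)[u(p)-u(v)]\,dv=0.\tag{9}$$

Fix $p_1<\sup s$. Take $p<\min(p_0,p_1)$, and put $\ell=H(p)-H(p/2)$. Log-concavity makes $H$ a convex function of $\log p$. So $\ell$ is bounded as $p\downarrow0$, and

$$H(p)-H(v)\le\ell\max\{1,\log_2(p/v)\}.$$

Write $S=S(p,v)$, and let $\operatorname{av}$ denote the average over $v\in(0,p)$. Constants below depend only on $C_0$. We have $\phi(2y)\le2C_0\phi(y)$ and $\phi(y)\le yk(y)\le\phi(2y)$. The preceding display and (8) therefore give

$$\operatorname{av}[Sk(S)]\le C\ell k(\ell),\qquad \operatorname{av}S\le\ell+\operatorname{av}[Sk(S)]/k(\ell)\le C\ell.$$

For $z\ge0$, use $k(z+S)\le C_0[k(z)+k(S)]$ to obtain the first bound below. Splitting at $S=\ell$ then gives the second:

$$\operatorname{av}[Sk(z+S)]\le C\ell k(z+\ell),\qquad\operatorname{av}k(z+S)\le Ck(z+\ell).$$

Also $k(z+S)\ge k(z+\ell)$ for $v<p/2$.

For $p'\in[p,p_1]$, let $\pi_{p'}$ be the probability measure on $(0,p)$ with density proportional to $w(p',v)$. Since $S(p',v)=z+S$ with $z=S(p',p)$, these bounds show that

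$$\int S\,d\pi_{p'}\le C\ell,\qquad \pi_{p'}\ge c\,\mathrm{Unif}(0,p/2),\quad c>0.\tag{10}$$

Apply (9) at a point $p'$ that maximizes $u$ on $[p,p_1]$. The integral over $(p,p')$ is nonnegative, so $u(p')\le\int u\,d\pi_{p'}$. The reverse inequality holds at a minimizer.

Because $|u(v)-u(p)|\le S$, the first part of (10) bounds the oscillation of $u$ on $[p,p_1]$ by $2C\ell$. Its oscillation $\omega$ on $(0,p_1]$ is thus finite. The second part of (10) now bounds the oscillation on $[p,p_1]$ by $(1-c)\omega$. Letting $p\downarrow0$ gives $\omega=0$.

After a translation, then, $H=\tilde H$ on $(0,\sup s)$. Hence $g=\tilde g$ on $m(\Omega)$, and $m=\tilde m$. ∎

Some restriction on $\phi$ or $F$ is needed, even when the censoring probability takes every value in $[0,1)$.

**Theorem 4.** *Let $\phi(y)=y^\kappa$ for an integer $\kappa\ge12$. Let $F(t)=|t|^{-\kappa-\beta}$ for $t\le-1$, and let $m(\Omega)=(-\infty,-1]$. For every sufficiently small $\beta>0$, $m$ is not identified.*

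Kozlov (1999) showed that decaying solutions of the differential equation below need not be unique up to translation at high order. The order twelve also appears in Astashova's (2013) study of its explosive solutions. We give a direct proof of what we need.

PROOF. Let $\Pi(z)=z(z+1)\cdots(z+\kappa-1)$. We first find a nonreal root of $\Pi(z)=\kappa!$ with positive real part. For each $x\ge0$ there is a unique $y(x)>0$ such that

$$\sum_{j=0}^{\kappa-1}\arg[x+j+iy(x)]=2\pi,$$

and $y(x)$ is continuous. Along this curve $\Pi$ is positive and tends to infinity. Since $\sum_{j=1}^{11}\arctan(2/j)>4.76>3\pi/2$, we have $y(0)<2$. Moreover,

$$\frac{|\Pi(2i)|^2}{(\kappa!)^2}=\frac4{\kappa^2}\prod_{j=1}^{\kappa-1}\Big(1+\frac4{j^2}\Big)<1.$$

Indeed, the product is less than $31$ when $\kappa=12$, and raising $\kappa$ by one multiplies the whole expression by $(\kappa^2+4)/(\kappa+1)^2<1$. So $\Pi[iy(0)]<\kappa!$, and the intermediate value theorem gives the root. By continuity of roots, for small $\beta>0$ the equation $\Pi(z)=\Pi(1+\beta)$ has a nonreal conjugate pair with real part exceeding $\beta$. It also has the root $1+\beta$.

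For $t\le-1$ we have $g(t)=\kappa!\,|t|^{-\beta}/\Pi(\beta)$, and

$$g^{(\kappa)}=\kappa!\,q(g),\qquad q(\rho)=[\rho/g(-1)]^{1+\kappa/\beta}.\tag{11}$$

Put $\tilde g(t)=g(t)v(\tau)$, with $\tau=\log|t|$. Then $\tilde g$ solves (11) exactly when

$$\Pi(\beta-d/d\tau)\,v=\Pi(\beta)\,v^{1+\kappa/\beta}.$$

At the equilibrium $v=1$, the eigenvalues of this autonomous equation are $\beta-z$, where $\Pi(z)=\Pi(1+\beta)$. At least three have negative real part.

By the stable manifold theorem, if $j$ eigenvalues at an equilibrium of a smooth system have negative real part, then the solutions starting on some $j$-dimensional manifold converge to that equilibrium (Hartman, 1964, Chapter IX). Translates of $g$ correspond to $v=[1+c\exp(-\tau)]^{-\beta}$, and these make up only three orbits. Choose a convergent solution on a different orbit.

Then $\tilde g^{(j)}/g^{(j)}\to1$ as $t\to-\infty$, for $0\le j\le\kappa$. These derivatives are positive near $-\infty$, and (11) keeps them positive. So $\tilde g$ reaches $g(-1)$ at a finite point. Set $\tilde F=q(\tilde g)$ up to that point, and $\tilde F=1$ afterwards. Integrating (11) $\kappa$ times from $-\infty$ gives $\tilde g=k*\tilde F$ up to that point. Thus $\tilde m=\tilde g^{-1}(r)$ defines an equivalent structure. Since $\tilde g$ is not a translate of $g$, $\tilde m-m$ is not constant. ∎

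## 3 The Truncated Regression Function

Now suppose that only units with $Y^*>0$ are sampled, so that $s$ is unavailable. We observe two regressions,

$$R_j(x)=E[\phi_j(Y^*)\mid X=x,\ Y^*>0],\qquad j=1,2.$$

In this section $\phi$, $k=\phi'$, $R$ and $g(t)=E\phi[(t-e)^+]$ have two components, and $R=g(m)/F(m)$.

**ASSUMPTION A1\*.** The function $\phi$ is continuous on $[0,\infty)$ and vanishes at zero. Its derivative is continuous on $(0,\infty)$ and integrable near zero, and $\phi_1>0$ on $(0,\infty)$. The error is independent of $X$, with a positive continuous density on $\mathbb R$. The function $E|\phi[(t-e)^+]|$ is locally bounded, and $g$ is continuously differentiable. The set $m(\Omega)$ is an interval with closure $[a,b]$, where $-\infty<a<b<\infty$. The derivative of $\theta=g_2/g_1$ does not vanish on $[a,b]$.

For $\phi=(y,y^2/2)$ we have $\theta'(m)=(R_1^2-R_2)/R_1^2$. The last condition then says that the denominator in Lewbel and Linton's truncated regression formula is nonzero. Identification now refers to structures that satisfy A1\* and give the same $R$.

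**Theorem 5.** *Let Assumption A1\* hold. Then $m$ is identified if and only if $\mathcal V=\operatorname{span}\{1,\phi_1,\phi_2\}$ is closed under differentiation.*

These spaces are the solution sets of the equations $\psi'''+c_1\psi''+c_0\psi'=0$. The only one that is unchanged by every change in the units of $Y^*$ is $\operatorname{span}\{1,y,y^2\}$, which is Lewbel and Linton's choice.

PROOF. If $k=\alpha+M\phi$ for a vector $\alpha$ and a matrix $M$, then $g'=\alpha F+Mg$. Therefore

$$\theta(m)=\frac{R_2}{R_1},\qquad\theta'(m)=\frac{R_1(\alpha+MR)_2-R_2(\alpha+MR)_1}{R_1^2}.$$

The data thus give $\theta'$ as a function of $\theta$, and integrating its reciprocal recovers $m$ up to a constant.

For the converse, choose $T>b$ such that $\theta'\ne0$ on a neighborhood of $[a,T]$. Using the inverse of $\theta$ on this neighborhood, define

$$\chi=(F/g_1)\circ\theta^{-1},\qquad Q(z)=z_1\chi(z_2/z_1).$$

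Cut off $Q$ outside a neighborhood of $g([a,T])$. Then $F=Q(g)$ on $[a,T]$.

Take any $\eta$ satisfying (15) in the Appendix. For small $\varepsilon\neq0$, let $\delta$ be given by Lemma 2. Extend $\delta$, with small $C^1$ norm, so that it vanishes beyond $T+1$. Then $\tilde F=F+\delta$ is a distribution function with a positive continuous density, and $\tilde g=g+k*\delta$.

The ratio $\tilde\theta=\tilde g_2/\tilde g_1$ is $C^1$ close to $\theta$ on $[a,T]$, and $\tilde\theta(a)=\theta(a)$. So $\tilde m=\tilde\theta^{-1}[\theta(m)]$ is well defined. The equation $\tilde F=Q(\tilde g)$ says that

$$\tilde g/\tilde F=(1,\tilde\theta)/\chi(\tilde\theta).$$

Hence $(\tilde m,\tilde F)$ satisfies A1\* and gives the same $R$.

Suppose $m$ is identified. Then $\tilde m=m$, so on $[a,b]$

$$\tilde g=\zeta g,\qquad\text{where }\zeta=\tilde F/F\text{ and }\zeta(a)=1.\tag{12}$$

We use the following observation twice. If $\psi$ is locally integrable and $\langle\psi,\eta\rangle=0$ for every $\eta$ satisfying (15), then $\psi\in\mathcal V$. This is because the functional $\langle\psi,\cdot\rangle$ must be a linear combination of the constraints in (15), and the constraint involving $\eta(a)$ must have coefficient zero.

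Put $\psi=g_1(a)\phi_2-g_2(a)\phi_1$, and let $G$ and $\tilde G$ be the same combinations of the components of $g$ and $\tilde g$. Then $G(t)=g_1(a)g_1(t)[\theta(t)-\theta(a)]$, which vanishes on $[a,b]$ only at $a$. Differentiating (12) at $a$ gives $\tilde G'(a)=G'(a)$, that is, $\langle\psi',\eta\rangle=0$. So $\psi'\in\mathcal V$.

It follows that $G'$ is a linear combination of $F,g_1,g_2$, and $\tilde G'$ is the same combination of $\tilde F,\tilde g_1,\tilde g_2$. Thus $\tilde G'=\zeta G'$ on $[a,b]$. Together with $\tilde G=\zeta G$, this gives $\zeta'G=0$, so $\zeta=1$ and $\tilde g=g$ on $[a,b]$. Differentiating at $a$ gives $\langle k,\eta\rangle=0$. Hence $\phi_1',\phi_2'\in\mathcal V$. ∎

## 4 Estimation

We return to the censored model. Identification that rests on extreme values of a regressor can lead to slow convergence; see Andrews and Schafgans (1998) and Khan and Tamer (2010). Here Lemma 1 limits the loss.

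Let $\hat r$ and $\hat s\in[0,1]$ be any nonparametric regressions, computed from $n$ observations, on a set $\Omega_n$ of regressor values. For $\rho\ge0$, let $\hat q(\rho)$ be

$$\sup\{\hat s(x):x\in\Omega_n,\ \hat r(x)\le\rho\},$$

rounded up to a positive multiple of $1/n$ and made right continuous. An empty supremum gives $1/n$. Write $\hat q(\rho)=\sum_jw_jI(b_j\le\rho)$, where $w_j>0$ and $0=b_1<b_2<\cdots$. Set $t_1=0$, and find $t_j>t_{j-1}$ successively from

$$\sum_{i<j}w_i\,\phi(t_j-t_i)=b_j.\tag{13}$$

Each equation has a unique solution when $\phi$ is unbounded. Finally, put

$$\hat g(t)=\sum_jw_j\phi[(t-t_j)^+],\qquad\hat m(x)=\hat g^{-1}[\hat r(x)],\qquad\hat\sigma=\hat g'\circ\hat g^{-1},$$

where $\hat g'$ is the right derivative and $\hat r(x)>0$. For $\phi(y)=y$, (13) reads $t_{j+1}-t_j=(b_{j+1}-b_j)/\hat q(b_j)$, which is Lewbel and Linton's integral.

**ASSUMPTION A2.** The function $\phi$ is unbounded and twice continuously differentiable on $(0,\infty)$, with $0\le-\phi''/\phi'\le A_1<\infty$.

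Both $\log(1+y)$ and $\operatorname{arcsinh}y$ satisfy A2.

**Theorem 6.** *Let Assumptions A1 and A2 hold.*

*(a) For all $0<\rho_0<\rho$,*

$$|\hat\sigma(\rho)-\sigma(\rho)|\le k(0+)|\hat q(\rho)-q(\rho)|+A_1\left[\rho_0+k(0+)\int_{\rho_0}^{\rho}\frac{|\hat q(z)-q(z)|}{\sigma(z)}\,dz\right].\tag{14}$$

*(b) Suppose also that $F$ is log-concave. Fix $\bar\rho>0$ and a compact interval $K\subset(0,\bar\rho)$. There are constants $C,\varepsilon_0>0$, depending only on $\phi,F,K,\bar\rho$, with the following property. Suppose that $1/n\le\varepsilon\le\varepsilon_0$, that $r(\Omega_n)\supset[\varepsilon,\bar\rho]$, and that $|\hat r-r|\le\varepsilon$ and $|\hat s-s|\le\varepsilon$ on $\Omega_n$. Then, for all $x,x_0\in\Omega_n$ with $r(x),r(x_0)\in K$,*

$$\big|[\hat m(x)-\hat m(x_0)]-[m(x)-m(x_0)]\big|\le C\varepsilon\log(1/\varepsilon).$$

PROOF. (a) The function $\hat F(t)=\sum_jw_jI(t_j\le t)$ satisfies $\hat g=k*\hat F$. By (13), $\hat F=\hat q(\hat g)$ wherever $\hat g>0$. Translate $F$ and $\hat F$ so that $g(0)=\hat g(0)=\rho$. Equation (7) also holds for the right derivative of $\hat g$. As in Theorem 2, it gives

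$$|\hat\sigma(\rho)-\sigma(\rho)|\le k(0+)|\Delta(0)|+A_1(k*\Delta^+)(0),\qquad\Delta=F-\hat F.$$

Apply Lemma 1 and substitute $z=g(t)$.

(b) For $2\varepsilon\le\rho\le\bar\rho$, the definition of $\hat q$ gives

$$q(\rho-\varepsilon)-\varepsilon\le\hat q(\rho)\le q(\rho+\varepsilon)+2\varepsilon.$$

The lower bound uses a point of $\Omega_n$ at which $r=\rho-\varepsilon$.

By log-concavity, $F(t-y)/F(t)$ is nondecreasing in $t$. Hence so is $g/F$, and $q(\rho)/\rho$ is nonincreasing. It follows that

$$|\hat q(\rho)-q(\rho)|\le\varepsilon q(\rho)/\rho+2\varepsilon\le C\varepsilon q(\rho)/\rho.$$

Choose $y_0$ such that $F(t-y_0)\le F(t)/2$ at $t=g^{-1}(\bar\rho)$. The same inequality holds for all smaller $t$. Since $g'(t)\ge k(y_0)[F(t)-F(t-y_0)]$, we get $\sigma\ge k(y_0)q/2$ on $(0,\bar\rho]$.

The integrand in (14) is therefore at most $C\varepsilon/z$. Taking $\rho_0=2\varepsilon$ gives $|\hat\sigma-\sigma|\le C\varepsilon\log(1/\varepsilon)$ on a fixed neighborhood of $K$, on which $\sigma$ is bounded away from zero. Now compare (2) with

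$$\hat m(x)-\hat m(x_0)=\int_{\hat r(x_0)}^{\hat r(x)}\frac{d\rho}{\hat\sigma(\rho)}.$$

The limits of integration differ by at most $\varepsilon$, and the result follows. ∎

With $d$ continuous regressors and twice differentiable regressions, the usual uniform rate for local linear fits is $(\log n/n)^{2/(4+d)}$ (Masry, 1996). Whenever the first stage attains this rate on a set reaching down to total censoring, (b) gives the same rate for $\hat m$, up to location and a factor $\log n$. The design must supply enough observations in the heavily censored region for this premise to hold.

## 5 Extensions and Conclusions

Lewbel and Linton's formulas rest on a differential identity among the observed regressions. Under our regularity conditions, such an identity is necessary when censoring stays away from 100%, and also in the truncated model with a bounded regression function. When censoring approaches 100%, the censored model is identified for many transformations that admit no such identity.

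The positive results extend to the form of heteroskedasticity that they consider. Suppose the distribution of $e$ given $X$ depends only on a subvector $Z$. Theorems 2 and 3 can then be applied at each value of $Z$. When their conditions for identification hold at each value, they identify $m$ up to an additive function of $Z$.

We have not determined whether the powers between three and twelve identify $m$ for every error distribution. We have also not treated truncation with an unbounded regression function, derived a limiting distribution for $\hat m$, or shown that the logarithm in Theorem 6 is necessary.

## A Appendix

**Lemma 2.** *Let $k:(0,\infty)\to\mathbb R^p$ be integrable on bounded intervals, and let $\phi(y)=\int_0^yk$. Let $g:[a,T]\to\mathbb R^p$ and $Q:\mathbb R^p\to\mathbb R$ be $C^1$, with $Q$ compactly supported. Let $\eta$ be continuous with compact support on $(-\infty,a]$, and suppose that*

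$$\langle1,\eta\rangle=0,\qquad\langle\phi,\eta\rangle=0,\qquad\eta(a)=\nabla Q[g(a)]\cdot\langle k,\eta\rangle.\tag{15}$$

*For each $\varepsilon$ there is a unique continuous $\delta$ on $(-\infty,T]$ such that*

$$\delta(t)=\varepsilon\int_{-\infty}^t\eta\quad(t\le a),\qquad\delta=Q(g+k*\delta)-Q(g)\quad\text{on }[a,T].\tag{16}$$

*Both $\delta$ and $k*\delta$ are $C^1$. They and their derivatives tend to zero uniformly as $\varepsilon\to0$.*

PROOF. Let $L=\sup|\nabla Q|$, and choose $\omega$ such that $L\int_0^{T-a}|k(y)|\exp(-\omega y)\,dy\le1/2$. Use the norm

$$\|h\|=\operatorname*{ess\,sup}_{a\le t\le T}\ \exp[-\omega(t-a)]\,|h(t)|.$$

By (15), the prescribed values satisfy $\delta(a)=0$ and $(k*\delta)(a)=\varepsilon\langle\phi,\eta\rangle=0$. So the right side of the second equation in (16) maps continuous extensions of these values to continuous extensions. It is a contraction with constant $1/2$. This gives existence and uniqueness, and also $\|\delta\|\le\frac12\|\delta\|+C|\varepsilon|$.

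Start the iteration at the extension by zero. Each iterate $\delta_j$ is Lipschitz, and on $[a,T]$

$$\delta_{j+1}'=\nabla Q(g+k*\delta_j)\cdot(k*\delta_j')+[\nabla Q(g+k*\delta_j)-\nabla Q(g)]\cdot g'.\tag{17}$$

Hence $\|\delta_{j+1}'\|\le\frac12\|\delta_j'\|+C$, and the limit $\delta$ is Lipschitz. Then $k*\delta$ is $C^1$, with derivative $k*\delta'$. So $\delta$ is $C^1$ on $[a,T]$ and satisfies (17) without subscripts. By the last condition in (15), its right derivative at $a$ is $\varepsilon\eta(a)$, which matches the left derivative.

Finally, uniform continuity of $\nabla Q$ gives $\|\delta'\|\le\frac12\|\delta'\|+o(1)$ as $\varepsilon\to0$. The convergence of $k*\delta$ and $k*\delta'$ follows. ∎
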